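\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{T}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[First returning speed and last exit speed compared]
{A sharp comparison of the first returning speed and the last exit speed of reflected random walks with finite drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Markov chain $X_{n+1}=((X_n-1)^++A_{n+1})^+$, $X_0=0$, where the $A_n$ are i.i.d.\ integers which have a finite mean $\mu$ and take values on both sides of $1$. For $A_n\ge0$ this is the repair shop model. Let $\tau$ be the first returning time to $0$ and $L$ the last exit time from $0$. For $\mu>1$ we prove that $P(L>n)$ and $P(n<\tau<\infty)$ are always of the same order. If moreover the left tail of $A_1$ is heavy, then $P(\tau=\infty)P(L>n)/P(n<\tau<\infty)$ has lower limit $1$ and upper limit at most $e$. If $\mu<1$ and the right tail is heavy, the same is true of $nP(\tau>n)/[E(\tau)P(A_1+\cdots+A_n\ge n)]$. No regularity of the tails is assumed, and the constant $e$ is attained in both cases.
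\end{abstract}
\maketitle

\section{Introduction}
Let $A,A_1,A_2,\dots$ be i.i.d.\ integer-valued random variables with $P(A\le0)>0$, $P(A\ge2)>0$ and finite mean $\mu$. Put $X_0=0$ and
\begin{equation}\label{chain}
X_{n+1}=\big((X_n-1)^++A_{n+1}\big)^+ .
\end{equation}
If $A\ge0$, then $X$ is the classical repair shop model. Negative values of $A$ allow several repairs in one day, and we call \eqref{chain} the two-sided model. Let
$$\tau=\inf\{n\ge1:X_n=0\},\qquad L=\sup\{n\ge0:X_n=0\}.$$
The state $0$ is positive recurrent for $\mu<1$ and transient for $\mu>1$.

Zhang, Zhao and Wang \cite{ZZW} measure the first returning speed and the last exit speed by weighted moments of $\tau$ and $L$. Their Theorem 2.2 concerns an $R_0$-transient chain, where $R_0$ is the decay parameter. It shows that the moments of $\tau$ on $\{\tau<\infty\}$ and those of $L$ are finite together for the weights $R_0^nn^kw(n)$ with $w$ increasing, concave and sublinear. Does this hold for every increasing weight? In other words, are the two tails of the same order? For a general chain they are not, since $\tau$ may be bounded on $\{\tau<\infty\}$ while $L$ is unbounded. But what happens for the chain \eqref{chain}, and how far apart can the two tails be? Likewise, when $\mu<1$, can the moment criteria of \cite{ZZW} be refined to an estimate of $P(\tau>n)$ which holds for every law of $A$?

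We show that for $\mu>1$ the two tails are always of the same order. If the left tail of $A$ is heavy, then
$$1=\liminf_{n\to\infty}\frac{P(\tau=\infty)P(L>n)}{P(n<\tau<\infty)}\le\limsup_{n\to\infty}\frac{P(\tau=\infty)P(L>n)}{P(n<\tau<\infty)}\le e .$$
If $\mu<1$ and the right tail of $A$ is heavy, then the same holds for the ratio of $P(\tau>n)$ to $E(\tau)P(A_1+\cdots+A_n\ge n)/n$. The constant $e$ is attained in both statements, and in the second it is attained by classical repair shops. We do not treat the case $\mu=1$.

In \S2 we state three theorems on random walks and compare them with earlier work. They are proved in \S3, \S4 and \S5. We apply them to the transient chain in \S6, where we also show that the assumption of a finite mean cannot be dropped, and to the positive recurrent chain in \S7.

We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from $0$ and $\infty$ for large $n$. (The second relation is the one denoted by $\thicksim$ in \cite{ZZW}.) Let $x^\pm=\max(\pm x,0)$ and $\Delta w(n)=w(n)-w(n-1)$. A random variable $\xi$ is heavy-tailed if $Ee^{t\xi}=\infty$ for all $t>0$, and light-tailed otherwise. The letters $c$ and $C$ denote positive constants which may change from line to line.

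\section{General results for random walks}
Let $S_n=\xi_1+\cdots+\xi_n$ be a real-valued random walk with steps distributed as $\xi$. In \S2--\S5 we assume that
$$E\xi=-m\in(-\infty,0),\qquad P(\xi>0)>0 .$$
Let $D$ be either $(0,\infty)$ or $[0,\infty)$; both choices will be needed. Define
$$T=\inf\{n\ge1:S_n\notin D\},\qquad \sigma=\inf\{n\ge1:S_n\in D\},\qquad\gamma=ET,$$
$$p_n=P(S_n\in D),\qquad q_n=P(T>n),\qquad f_n=P(\sigma=n),$$
and let $\bar q_n=\sum_{k>n}q_k$ and $\bar f_n=\sum_{k>n}f_k$.

We recall some facts from \cite[Chapter XII]{F}. Call $k\ge0$ a ladder epoch if $S_k-S_i\in D$ for all $0\le i<k$. The ladder epochs form a renewal process whose gaps are distributed as $\sigma$. Reversing the first $k$ steps turns the event that $k$ is a ladder epoch into $\{T>k\}$. For every step law, with or without a mean, Sparre Andersen's formula states that
\begin{equation}\label{SA}
Q(t):=\sum_{n\ge0}q_nt^n=\Big(1-\sum_{n\ge1}f_nt^n\Big)^{-1}=\exp\Big(\sum_{n\ge1}\frac{p_n}{n}t^n\Big),\quad 0\le t<1 .
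\end{equation}
In particular,
\begin{equation}\label{rec}
f_n\le\frac{p_n}{n}\le q_n,\qquad nq_n=\sum_{k=0}^{n-1}q_kp_{n-k}.
\end{equation}
Under our assumptions $1<\gamma<\infty$ and $P(\sigma=\infty)=1/\gamma$. By Wald's identity, $E|S_T|=m\gamma$.

The usual way to compare the three sequences in \eqref{SA} is to assume that one of them is subexponential, possibly after an exponential factor is removed. This goes back to Chover, Ney and Wainger \cite{CNW} and to Embrechts and Hawkes \cite{EH}. By this method, $q_n\sim Cp_n/n$ is proved in \cite{Do} for regularly varying tails and in the Cram\'er case, and in \cite{BD} for a class of intermediate tails. Denisov and Shneer \cite{DS} cover wider classes, including Weibull-type tails. They remark that the subexponential condition appears to hold in every case where the asymptotics of $p_n$ are known. The recent local estimates of \cite{WX} for L\'evy processes also rest on regular variation. For skip-free walks there are exact identities between first passage probabilities and the law of $S_n$, and Daley and Servi \cite{DaS} study such identities as approximations for other walks.

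So we ask: \textbf{what remains true when the step law has no regularity at all?} The answer is given by the following three theorems.

\begin{T}\label{heavy}
Suppose that $\xi$ is heavy-tailed. Then the following hold.

(1) $\displaystyle \bar f_n\sim\frac{ES_n^+}{m\gamma n}$.

(2) $\displaystyle 1=\liminf_{n\to\infty}\frac{\bar q_n}{\gamma^2\bar f_n}\le\limsup_{n\to\infty}\frac{\bar q_n}{\gamma^2\bar f_n}\le e$.

(3) $\displaystyle 1=\liminf_{n\to\infty}\frac{nq_n}{\gamma p_n}\le\limsup_{n\to\infty}\frac{nq_n}{\gamma p_n}\le e$.
\end{T}

Let $\theta$ minimize $Ee^{t\xi}$ over $t\ge0$, and let $\rho=Ee^{\theta\xi}$. If $\xi$ is heavy-tailed, then $\theta=0$ and $\rho=1$. Otherwise $\theta>0$ and $\rho<1$. The span of an integer-valued random variable is the greatest common divisor of the differences of its possible values.

\begin{T}\label{light}
Suppose that $\xi$ is light-tailed and integer-valued. Then the following hold.

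(1) $\bar f_n\asymp\bar q_n\asymp q_n\asymp p_n/n\asymp ES_n^+/n$.

(2) If $\xi$ has span $1$, then $Q(1/\rho)<\infty$ and
$$q_n\sim Q(1/\rho)\frac{p_n}{n},\qquad f_n\sim\frac1{Q(1/\rho)}\,\frac{p_n}{n}.$$
\end{T}

Let $\mathcal P$ be the set of laws on $\{-1,0,1,\dots\}$ which have a negative mean and give positive mass to $(0,\infty)$. With the distance $\sum_k(1+|k|)|\nu(k)-\nu'(k)|$, it is an open subset of a complete metric space.

\begin{T}\label{sharp}
For either choice of $D$, there is a dense $G_\delta$ set of laws in $\mathcal P$ which are heavy-tailed and for which both upper limits in Theorem \ref{heavy} equal $e$. If $D=(0,\infty)$, the set can be chosen so that also $\limsup_n q_n/f_n=\infty$.
\end{T}

Thus the relation $q_n\sim\gamma p_n/n$ fails for some heavy-tailed walks with finite negative mean, but never by more than the factor $e$.

We end this section with two lemmas. The first uses the exchangeability argument for ratio limit theorems, see Neveu \cite{N}. Under $\tilde P$, let the steps be i.i.d.\ with law $\rho^{-1}e^{\theta x}P(\xi\in dx)$.

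\begin{Lemma}\label{tilt}
Fix a real number $y$.

(1) We have $P(S_n>y)=\rho^ne^{o(n)}$. If $B_n$ is determined by $\xi_1,\dots,\xi_n$ and $\tilde P(B_n)$ decays exponentially, then so does $P(B_n\mid S_n>y)$.

(2) For every Borel set $B$, $P(\xi_n\in B\mid S_n>y)\to\tilde P(\xi_1\in B)$.
\end{Lemma}
\begin{proof}
(1) For any such event, $P(B_n,S_n>y)\le\rho^ne^{-\theta y}\tilde P(B_n)$. So we only need a lower bound for $P(S_n>y)$. It is given by Cram\'er's theorem, which on the real line needs no moment assumption \cite[Theorem 2.2.3]{DZ}. Indeed, since $\xi$ takes both signs, the rate function is finite and continuous near $0$, and its value at $0$ is $-\log\rho$.

(2) By exchangeability, the probability in question is the conditional mean of $n^{-1}\#\{i\le n:\xi_i\in B\}$. By (1), this frequency tends to $\tilde P(\xi_1\in B)$ in conditional probability.
\end{proof}

Let $\varphi(z)=E(z+\xi)^-$ and
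$$g_k=E(\varphi(S_k);T>k)=E(|S_T|;T=k+1).$$
Then $\sum_{k\ge0}g_k=m\gamma$.

\begin{Lemma}\label{ident}
For every $n\ge0$,
\begin{align}
\bar q_n&=\gamma\sum_{k=0}^nq_k\bar f_{n-k},\label{i1}\\
\frac{ES_{n+1}^+}{n+1}&=\sum_{k=0}^ng_k\bar f_{n-k}-\frac1\gamma\sum_{k>n}g_k,\label{i2}\\
E(S_{n+1};T>n+1)&=m\bar q_n-\sum_{k>n}g_k.\label{i3}
\end{align}
\end{Lemma}
\begin{proof}
The maximum $M_n=\max_{0\le k\le n}S_k$ is attained at the last ladder epoch in $[0,n]$. Splitting according to this epoch gives
$$1=\sum_{k=0}^nq_k\Big(\bar f_{n-k}+\frac1\gamma\Big),\qquad E\varphi(M_n)=\sum_{k=0}^ng_k\Big(\bar f_{n-k}+\frac1\gamma\Big).$$
The first equality is \eqref{i1}. Kac's formula (see \cite{Sp}) states that $EM_{n+1}-EM_n=ES_{n+1}^+/(n+1)$. Also, $M_{n+1}$ has the law of $(M_n+\xi_{n+1})^+$, so $EM_{n+1}-EM_n=E\varphi(M_n)-m$. This proves \eqref{i2}. Finally, Wald's identity applied after time $n+1$ gives
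$$E(S_{n+1}-S_T;T>n+1)=mE(T-n-1)^+=m\bar q_n,$$
which is \eqref{i3}.
\end{proof}

\section{The comparison for heavy-tailed walks}
In this section $\xi$ is heavy-tailed. The idea is to condition on the unordered collection of the first $n$ steps, with sum $s$. A step well below $s$ can be deleted without making the sum negative, so large steps of this kind contribute little. The other large steps are so large that there can be only about $1+mn/s$ of them. Gronwall's inequality turns this count into the factor $e$.

A population is a finite list $\bx=(x_1,\dots,x_n)$ of real numbers. Under $P_\bx$, let $\xi_1,\dots,\xi_n$ be its entries in uniformly random order. Write $\bx\setminus i$ for the population with the $i$th entry deleted. Define
$$N(\bx)=nP_\bx(T>n),\qquad u_\bx(b)=\sum_{k=0}^nP_\bx(T>k,\ S_k\le b),\quad b\ge0 .$$

\begin{Lemma}\label{pop}
Let $\bx$ have size $n\ge2$ and sum $s\in D$, and let $1\le i\le n$.

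(1) $1\le N(\bx)\le u_{\bx\setminus i}(s)$.

(2) If $0<\ve<1$, $x_i\ne0$ and $x_i\le(1-\ve)s$, then $N(\bx)\le2\ve^{-1}N(\bx\setminus i)$.
\end{Lemma}
\begin{proof}
(1) Take $t_1,\dots,t_n>0$ with $t=\sum t_j<1$, and apply \eqref{SA} to the step law $t^{-1}\sum t_j\delta_{x_j}$. We obtain an identity $\mathcal Q=\exp\mathcal B$ between power series in $t_1,\dots,t_n$. Hence $\partial_i\mathcal Q=\mathcal Q\,\partial_i\mathcal B$.

For a set $V$ of indices, the coefficient of $\prod_{j\in V}t_j$ in $\mathcal Q$ is the number of orderings of $V$ whose nonempty partial sums all lie in $D$. If $i\notin V$, its coefficient in $\partial_i\mathcal B$ is $|V|!\,1_D(x_i+\sum_{j\in V}x_j)$. Comparing the coefficients of $\prod_{j\ne i}t_j$ and dividing by $(n-1)!$, we get
\begin{equation}\label{N1}
N(\bx)=\sum_{k=0}^{n-1}P_{\bx\setminus i}(T>k,\ s-S_k\in D).
\end{equation}
This proves (1). Averaging over $i$ gives
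\begin{equation}\label{N2}
N(\bx)=\sum_{k=0}^{n-1}P_{\bx}(T>k,\ s-S_k\in D),
\end{equation}
which clearly holds for $n=1$ as well.

(2) Let $\by=\bx\setminus i$, with sum $s'=s-x_i$. Suppose first that $x_i<0$. Then the term $k=n-1$ of \eqref{N1} vanishes, and every other term is at most the corresponding term of \eqref{N2} for $\by$. So $N(\bx)\le N(\by)$.

Now let $x_i>0$, so that $s'\ge\ve s>0$. We claim that
\begin{equation}\label{subadd}
u_\by(b+b')\le u_\by(b)+u_\by(b').
\end{equation}
By reversal, $u_\by(b)$ is the expected number of ladder epochs $k$ with $S_k\le b$. Let $\eta$ be the first $j$ with $S_j>b$. A ladder epoch $k$ with $b<S_k\le b+b'$ has the form $\eta+l$, where $l\ge0$ is a ladder epoch of height at most $b'$ for the walk with steps $\xi_{\eta+1},\xi_{\eta+2},\dots$. Fix $l$. On $\{\eta=j\}$, where $j+l\le n-1$, we may replace $\xi_{j+1},\dots,\xi_{j+l}$ by the last $l$ steps without changing the probability of this event. Summing over the disjoint events $\{\eta=j\}$ gives at most $P_\by(T>l,S_l\le b')$. Summing over $l$ proves \eqref{subadd}.

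By \eqref{N2}, $u_\by(b)\le N(\by)$ for $b<s'$. Choose an integer $j$ with $1/\ve<j\le2/\ve$. Then $N(\bx)\le u_\by(s)\le ju_\by(s/j)\le jN(\by)$.
\end{proof}

Until the end of the proof of Proposition \ref{key}, we rescale the steps so that $m=1$. Fix $0<\ve\le1/9$. Choose $K>0$ and then an integer $\ell$ such that
\begin{equation}\label{K}
E(|\xi|;|\xi|>K)\le\tfrac12\ve^4P(\xi>0),\qquad (K+1)\sum_{j>\ell}e^{-j\ve^2/(2K^2)}\le\ve .
\end{equation}
Since $E|S_T|=\gamma$, we can then choose $J$ such that the bounded function
$$h=\min(|S_T|,K)1_{\{T\le J\}}+(K+\ell+1)1_{\{T>J\}}$$
of $\xi_1,\dots,\xi_J$ satisfies $Eh\le\gamma+\ve$. Let $\chi(x)=x1_{\{|x|\le K\}}$. We call a population $\bx$ of size $n\ge J$ and sum $s$ good if $s\in D$ and

(g1) $\big|\frac1n\sum_i\chi(x_i)+1\big|\le\ve$;

(g2) $E_\bx h\le\gamma+2\ve$;

(g3) $\frac1n\sum_i|x_i|\,1_{\{|x_i|>K,\ x_i\le(1-\ve)s\}}\le\ve$.

\begin{Lemma}\label{good}
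For all sufficiently large $n$, every good population $\bx$ of size $n$ satisfies
$$N(\bx)\le\kappa(\ve):=\frac{\gamma+4\ve}{1-5\ve}\exp\Big(\frac{1+2\ve}{(1-2\ve)(1-5\ve)}\Big)+\ve .$$
\end{Lemma}
\begin{proof}
We first count the large entries. Let $I=\{i:x_i>K,\ x_i>(1-\ve)s\}$ and $r=|I|$. By (g1) and (g3),
$$\Big|\sum_{i\in I}x_i-s-n\Big|\le2\ve n .$$
Hence $r\ge1$ and $(r(1-\ve)-1)s\le(1+2\ve)n$. For $r\ge2$ we have $r(1-\ve)-1\ge(r-1)(1-2\ve)$. So in all cases
\begin{equation}\label{count}
(r-1)s\le\frac{1+2\ve}{1-2\ve}\,n .
\end{equation}

Fix $i_0\in I$ and let $H=\lfloor\sqrt n\rfloor$. For $0\le j\le H$, let $v_j(b)$ be the maximum of $u_\by(b)$ over all $\by$ obtained from $\bx\setminus i_0$ by deleting $j$ further entries. Consider such a $\by$ with $j<H$, and let $l$ be its size. The first $J$ draws from $\by$ have the law of the first $J$ draws from $\bx$, conditioned on an event of probability $1-O(n^{-1/2})$. Therefore, if $n$ exceeds a bound which does not depend on $\bx$ or $\by$, we have $l-\ell\ge J$ and
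\begin{equation}\label{subpop}
E_\by\chi(\xi_1)\le-1+2\ve,\qquad E_\by h\le\gamma+3\ve,\qquad \frac1l\sum_{i\notin I,\ x_i>K}x_i\le2\ve .
\end{equation}

Next we derive an integral inequality. Fix $b\ge0$, and let $\Gamma_k=\{T>k,\ S_k\le b\}$ and $\psi(z)=\max(-K,\min(z,b))$. For $k<T$ we have $S_k\ge0$, and hence
\begin{equation}\label{step}
\psi(S_{k+1})-\psi(S_k)\le1_{\Gamma_k}\big[\chi(\xi_{k+1})+1_{\{\xi_{k+1}>K\}}\min(\xi_{k+1},b-S_k)\big].
\end{equation}
We sum this over $0\le k<\min(T,l-\ell)$ and apply $E_\by$. The sum of the left sides is at least $-\min(|S_T|,K)1_{\{T\le J\}}-K1_{\{T>J\}}$.

Given the first $k$ draws, the mean of $\chi(\xi_{k+1})$ is the average of $\chi$ over the $l-k$ remaining entries. By Hoeffding's inequality for sampling without replacement \cite{H}, this average exceeds $-1+3\ve$ with probability at most $e^{-(l-k)\ve^2/(2K^2)}$. So by \eqref{K},
$$\sum_{k<l-\ell}E_\by(\chi(\xi_{k+1});\Gamma_k)\le-(1-3\ve)\sum_{k<l-\ell}P_\by(\Gamma_k)+\ve .$$
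The remaining terms of $u_\by(b)=\sum_{k\le l}P_\by(\Gamma_k)$ add up to at most $(\ell+1)P_\by(T>J)$.

A given entry $x_i$ of $\by$ is drawn at time $k+1$ with probability $1/l$, and then the earlier draws come from $\by\setminus i$. So the last term of \eqref{step} contributes at most
$$\frac1l\sum_{i:\,x_i>K}\ \sum_{k=0}^{l-1}E_{\by\setminus i}\big(\min(x_i,b-S_k);\Gamma_k\big),$$
where $i$ runs over the indices present in $\by$. For $i\notin I$ we bound the inner sum by $x_iu_{\by\setminus i}(b)$. For the at most $r-1$ indices $i\in I$ we bound it by $\int_0^bu_{\by\setminus i}(z)\,dz$. We collect these estimates, use \eqref{subpop}, and maximize over $\by$. This gives
\begin{equation}\label{gron}
(1-3\ve)v_j(b)\le2\ve v_{j+1}(b)+(1-5\ve)\Big[a+\beta\int_0^bv_{j+1}(z)\,dz\Big],
\end{equation}
where
$$a=\frac{\gamma+4\ve}{1-5\ve},\qquad\beta=\frac{r-1}{(1-5\ve)(n-1-H)} .$$

Finally we iterate \eqref{gron}. Suppose that $\delta\ge0$ and $v_{j+1}(b)\le ae^{\beta b}+\delta e^{4\beta b}$ for all $b$. Then
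$$v_j(b)\le ae^{\beta b}+\frac{2\ve+(1-5\ve)/4}{1-3\ve}\,\delta e^{4\beta b}\le ae^{\beta b}+\frac\delta2e^{4\beta b},$$
because $\ve\le1/9$. Since $v_H\le n$, Lemma \ref{pop}(1) yields
$$N(\bx)\le v_0(s)\le ae^{\beta s}+n2^{-H}e^{4\beta s}.$$
The lemma now follows from \eqref{count}.
\end{proof}

We return to independent steps. Let $N_n=N(\xi_1,\dots,\xi_n)$, and let $\omega$ be one of the two functions $\omega(s)=1_D(s)$ and $\omega(s)=s^+$. By exchangeability,
$$Z_n:=E(\omega(S_n)N_n)=nE(\omega(S_n);T>n)<\infty .$$

\begin{Pro}\label{key}
For every $\kappa>e\gamma$, we have $E(\omega(S_n)N_n;N_n>\kappa)=o(Z_n)$. Consequently,
$$\limsup_{n\to\infty}\frac{nE(\omega(S_n);T>n)}{E\omega(S_n)}\le e\gamma .$$
\end{Pro}
\begin{proof}
Let $\ve$ be so small that $\kappa(\ve)\le\kappa$. For large $n$, Lemma \ref{good} shows that one of (g1), (g2), (g3) fails for $(\xi_1,\dots,\xi_n)$ on the event $\{S_n\in D,\ N_n>\kappa\}$.

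Let $B_n$ be the event that (g1) or (g2) fails. The two statistics in these conditions have means $E\chi(\xi)\in[-1-\ve/2,-1+\ve/2]$ and $Eh\le\gamma+\ve$. Each changes by $O(1/n)$ when one step is altered. By the bounded differences inequality \cite{M}, $P(B_n\mid\xi_i)\le Ce^{-cn}$ for every $i$. Since $\omega(S_n)N_n\le n(1+\sum_i|\xi_i|)$, we get $E(\omega(S_n)N_n;B_n)\le Cn^2e^{-cn}$. This is $o(Z_n)$, because $Z_n\ge P(S_n>1)=e^{o(n)}$ by Lemmas \ref{pop}(1) and \ref{tilt}(1).

Let $B_n'$ be the event that (g3) fails. By Markov's inequality and symmetry,
$$E(\omega(S_n)N_n;B_n')\le\ve^{-1}E\big(\omega(S_n)N_n|\xi_n|;\ |\xi_n|>K,\ \xi_n\le(1-\ve)S_n\big).$$
Wherever the integrand on the right is not zero, we have $S_{n-1}\ge\ve S_n$. There $\omega(S_n)\le\ve^{-1}\omega(S_{n-1})$, and $N_n\le2\ve^{-1}N_{n-1}$ by Lemma \ref{pop}(2). By independence and \eqref{K}, the right side is at most
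$$2\ve^{-3}E(|\xi|;|\xi|>K)Z_{n-1}\le\ve P(\xi>0)Z_{n-1}\le\ve Z_n .$$
The last inequality is obtained by requiring the $n$th step to be positive.

Since $\ve$ is arbitrarily small, the first assertion follows. It gives $Z_n\le\kappa E\omega(S_n)+o(Z_n)$, which implies the second.
\end{proof}

For the lower limits we use Theorem 2 of Denisov, Foss and Korshunov \cite{DFK}. It states that if $\zeta_1,\zeta_2,\dots$ are i.i.d., nonnegative and heavy-tailed, and $\eta$ is an independent light-tailed counting variable, then
\begin{equation}\label{DFK}
\liminf_{x\to\infty}\frac{P(\zeta_1+\cdots+\zeta_\eta>x)}{P(\zeta_1>x)}=E\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{heavy}]
Choose $a>0$ with $P(\xi\le-a)>0$. For every $y$,
\begin{align*}
P(\xi_n\ge0,\ S_n>y)&\ge P(\xi\ge0)P(S_{n-1}>y),\\
P(\xi_n\le-a,\ S_n>y)&\le P(\xi\le-a)P(S_{n-1}>y+a).
\end{align*}
Here $\tilde P=P$, so Lemma \ref{tilt}(2) gives
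$$P(S_{n-1}>y)\le(1+o(1))P(S_n>y)\le(1+o(1))P(S_{n-1}>y+a).$$
The last probability does not exceed the first, so all three are asymptotically equivalent. Hence $p_{n-1}\sim p_n$, and $P(0\le S_n\le y)=o(p_n)$ for every $y$.

We begin with (3). The upper bound is Proposition \ref{key} with $\omega=1_D$. By \eqref{rec} and Fatou's lemma, the lower limit is at least $1$. By \eqref{SA}, $\{q_n/\gamma\}$ is a compound Poisson law with parameter $\log\gamma$ and heavy-tailed summand law $\{p_n/(n\log\gamma)\}$. So \eqref{DFK} gives
$$\liminf_{n\to\infty}\frac{\bar q_n}{\gamma\sum_{k>n}p_k/k}=1,$$
and the lower limit in (3) cannot exceed $1$.

We turn to (1) and (2). By Proposition \ref{key} with $\omega=1_D$, for fixed $y$ and $\kappa>e\gamma$,
$$nP(T>n,S_n\le y)=E(N_n;S_n\le y)\le\kappa P(0\le S_n\le y)+o(nq_n)=o(nq_n).$$
Thus $S_n\to\infty$ in probability given $T>n$. It follows that $q_{n+1}\sim q_n$. Since $\varphi$ decreases to $0$, it also follows that $g_n=o(q_n)$.

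Consider the right side of \eqref{i2}. Its last term is $o(\bar q_n)$. For each fixed $k$,
$$0\le\bar f_{n-k}-\bar f_n\le\sum_{n-k<i\le n}q_i=o(\bar q_n).$$
By \eqref{i1}, the terms with $j<k\le n$ add up to at most $\bar q_n\sup_{k>j}(g_k/q_k)$. Also, $\bar f_n\sum_{k>j}g_k\le\bar q_n\sum_{k>j}g_k$. Letting $n\to\infty$ and then $j\to\infty$, we obtain
\begin{equation}\label{almost}
\frac{ES_{n+1}^+}{n+1}=m\gamma\bar f_n+o(\bar q_n).
\end{equation}
On the other hand, \eqref{i3} and Proposition \ref{key} with $\omega(s)=s^+$ give
$$m\bar q_n\sim E(S_{n+1};T>n+1)\le(e\gamma+o(1))\frac{ES_{n+1}^+}{n+1}.$$
Therefore $\bar q_n\le(e\gamma^2+o(1))\bar f_n$, which is the upper bound in (2). In particular every $o(\bar q_n)$ term is $o(\bar f_n)$. So $\bar f_{n-1}\sim\bar f_n$, and \eqref{almost} gives (1).

By \eqref{SA}, $\{q_n/\gamma\}$ is also a compound geometric law. The mean number of summands is $\gamma-1$. Their tail $\gamma\bar f_n/(\gamma-1)$ is heavy, since $\bar f_{n-1}\sim\bar f_n$. Now \eqref{DFK} shows that the lower limit in (2) equals $1$.
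\end{proof}

\section{The comparison for light-tailed walks}
In this section $\xi$ is light-tailed and integer-valued, with span $d$. Let $b_n=\rho^{-n}p_n/n$.

\begin{Lemma}\label{ratio}
(1) $b_{n+d}\sim b_n$ and $b_{n+1}\asymp b_n$.

(2) $p_{n+j}\le C\rho^{j/2}p_n$ for all $n\ge1$ and $j\ge0$. Moreover $ES_n^+\asymp P(S_n\ge0)\asymp p_n$.

(3) $b_kb_{n-k}\le Ck^{-3/2}b_n$ for all $1\le k\le n/2$.
\end{Lemma}
\begin{proof}
(1) For integers $y$, let $G_n(y)=\rho^{-n}e^{\theta y}P(S_n>y)$. If $P(\xi=x)>0$, then Lemma \ref{tilt}(2) with $B=\{x\}$ gives $G_{n-1}(y-x)\sim G_n(y)$. Combining finitely many of these relations, we get $G_n(y+d)\sim G_n(y)$ and then $G_{n+d}(y)\sim G_n(y)$. Since $P(S_n>y)$ is monotone in $y$, we also get $G_n(y+1)\asymp G_n(y)$, and hence $G_{n+1}(y)\asymp G_n(y)$. It remains to note that $p_n=P(S_n>y)$ with $y=0$ or $y=-1$.

(2) The first bound follows from (1), because $\rho<1$. We have just seen that $P(S_n>0)\asymp P(S_n\ge0)\asymp p_n$. Moreover
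$$P(S_n>2mj)P(S_j\ge-2mj)\le p_{n+j},$$
and $\inf_jP(S_j\ge-2mj)>0$ by the law of large numbers. Therefore
$$P(S_n>0)\le ES_n^+\le2m\sum_{j\ge0}P(S_n>2mj)\le Cp_n .$$

(3) Fix two possible values of $\xi$, and let $\delta>0$ be smaller than both their $\tilde P$-probabilities. Let $B_n$ be the event that one of them occurs fewer than $\delta n$ times among the first $n$ steps. By Lemma \ref{tilt}(1), $P(B_n,S_n\ge0)\le Ce^{-cn}p_n$.

Let $\bx$ be a population of size $n$ in which both values occur at least $\delta n$ times. Draw the pairs $(\xi_i,\xi_{k+i})$, $1\le i\le\min(k,\delta n/4)$, one after another. Given the earlier pairs, each pair has unequal members with probability at least $\delta/2$. So the number $V$ of such pairs dominates a binomial variable, and $E_\bx(V+1)^{-1/2}\le Ck^{-1/2}$.

Now condition on everything except the order within these $V$ pairs. Then $S_k$ is a constant plus a sum of $V$ nonzero numbers with independent symmetric signs. By Erd\H os's form of the Littlewood--Offord lemma \cite{E}, it takes any given value with probability at most $2^{-V}\binom V{\lfloor V/2\rfloor}\le(V+1)^{-1/2}$. Hence, by (2),
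\begin{align*}
p_kp_{n-k}&\le P(0\le S_k\le S_n)\\
&\le Ck^{-1/2}E(S_n+1;S_n\ge0)+Ce^{-cn}p_n\le Ck^{-1/2}p_n .
\end{align*}
This is equivalent to (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}]
Let $\hat q_n=\rho^{-n}q_n$ and $\hat f_n=\rho^{-n}f_n$, so that $\hat f_n\le b_n\le\hat q_n$. Differentiating \eqref{SA} gives
\begin{align}
\hat q_n&=\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)b_{n-j}\hat q_j,\label{a}\\
b_n&=\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)\hat f_{n-j}\hat q_j,\label{b}\\
\hat f_n&=b_n-\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)b_{n-j}\hat f_j.\label{c}
\end{align}
We apply Lemma \ref{ratio}(3) separately to $j\le n/2$ and $j>n/2$. For $n>K\ge1$ this gives
$$\sum_{K<j<n}\Big(1-\frac jn\Big)b_{n-j}b_j\le CK^{-1/2}b_n,$$
with $C$ independent of $K$. If $K$ is large, then \eqref{a} and Lemma \ref{ratio}(1) show that
$$\frac{\hat q_n}{b_n}\le C_K+\frac12\max_{1\le j<n}\frac{\hat q_j}{b_j}.$$
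Hence $\hat q_n/b_n$ is bounded, that is, $q_n\asymp p_n/n$. It follows that in each of \eqref{a}--\eqref{c} the terms with $j>K$ add up to at most $CK^{-1/2}b_n$.

(1) Lemma \ref{ratio}(2) and the bound $q_{n+1}\ge P(\xi>0)q_n$ give $\bar q_n\asymp q_n$. Fix a large $K$ and apply \eqref{b} with $n+K+1$ in place of $n$. We get
$$b_{n+K+1}\le C\max_{n<i\le n+K+1}\hat f_i\le C\rho^{-n}\bar f_n .$$
So $cp_n/n\le\bar f_n\le\bar q_n$. Together with Lemma \ref{ratio}(2), this proves (1).

(2) If $d=1$, then $b_{n-j}\sim b_n$ for each $j$. Divide \eqref{a} and \eqref{c} by $b_n$, and let $n\to\infty$ and then $K\to\infty$. We obtain $\hat q_n/b_n\to\sum_j\hat q_j=Q(1/\rho)<\infty$ and $\hat f_n/b_n\to1-\sum_j\hat f_j=1/Q(1/\rho)$.
\end{proof}

\section{Sharpness of the constant $e$}
The extreme case occurs when a long excursion needs several equal large steps, one of which is only just needed. Let $\nu\in\mathcal P$ have finite support. For a large integer $x$, let
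$$\nu_x=(1-x^{-2})\nu+x^{-2}\delta_x .$$
Then $\nu_x\to\nu$ in $\mathcal P$. In the next lemma, $m$ and $\gamma$ are the constants of $\nu$.

\begin{Lemma}\label{ext}
Fix an integer $r\ge2$ and $t\in(r-1,r)$. Let $n=\lfloor tx/m\rfloor$ and $c_x=x^{-2r}(x/m)^{r-1}/r!$. For the walk with step law $\nu_x$, as $x\to\infty$,
$$\frac{p_n}n\sim t^{r-1}c_x,\qquad\frac{ES_n^+}n\sim(r-t)t^{r-1}xc_x,\qquad q_n\ge(\gamma r^{r-1}+o(1))c_x .$$
\end{Lemma}
\begin{proof}
Each step is independently either a big step $x$, with probability $x^{-2}$, or an ordinary step with law $\nu$. Let $V$ be the number of big steps up to time $n$. Since $nx^{-2}\to0$,
$$P(V=r)\sim nt^{r-1}c_x,\qquad E(V;V>r)=o(P(V=r)).$$
We always have $S_n^+\le(C+V)x$. The ordinary steps are bounded and $t>r-1$, so $P(S_n\ge0,V<r)\le Ce^{-cx}$. Given $V=r$, $S_n/x$ tends to $r-t>0$ in probability. The first two relations follow.

For the third, fix $J$ and $\delta\in(0,1)$. Consider times $k+1,n_1,\dots,n_{r-1}$ with
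$$0\le k\le J,\qquad J+1<n_1<\cdots<n_{r-1},\qquad n_j\le(j-\delta)x/m .$$
The probability that the big steps up to time $n$ occur exactly at these times is $(1+o(1))x^{-2r}$. Given this, the walk is positive from time $k+1$ to time $n$ with probability tending to $1$, uniformly in the chosen times. This follows from the law of large numbers for the ordinary steps. So the conditional probability of $T>n$ tends to $q_k(\nu)$.

Sum over all such times, and let $x\to\infty$ and then $\delta\to0$, $J\to\infty$. We find that $\liminf q_n/c_x$ is at least $\gamma\,r!$ times the volume of
$$\{0<y_1<\cdots<y_{r-1}:\ y_j<j\text{ for all }j\}.$$
This volume, multiplied by $(r-1)!$, is the number of parking functions of length $r-1$, which is $r^{r-2}$ \cite{KW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
By Wald's identity, for $\nu\in\mathcal P$ we have $\gamma=1/m$ if $D=[0,\infty)$, and $\gamma=\nu(-1)/m$ if $D=(0,\infty)$. Hence $\gamma$ is continuous on $\mathcal P$. So are $p_n$, $q_n$, $f_n$, $ES_n^+$ and $\bar q_n=\gamma-\sum_{k\le n}q_k$. Therefore, for $j\ge1$, each of the following conditions defines an open subset of $\mathcal P$:

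(i) $\nu(k)>k^{-3}$ for some $k>j$;

(ii) $nq_n>(e-1/j)\gamma p_n$ for some $n>j$;

(iii) $mn\bar q_n>(e-1/j)\gamma ES_n^+$ for some $n>j$;

(iv) $q_n>jf_n$ for some $n>j$.

We show that these sets are dense, the last one in the case $D=(0,\infty)$. It suffices to show that $\nu_x$ satisfies the conditions when $\nu$ has finite support and $x$ is large. For (i) this is clear.

Since $q_n$ is decreasing in $n$, Lemma \ref{ext}, applied also with parameters $t'$ close to $r$, gives
$$\bar q_n\ge(\gamma r^{r-1}(r-t)+o(1))xc_x/m .$$
So both $nq_n/(\gamma p_n)$ and $mn\bar q_n/(\gamma ES_n^+)$ are at least $(r/t)^{r-1}+o(1)$. If $r$ is large and $t$ is close to $r-1$, then $(r/t)^{r-1}>e-1/j$. This gives (ii) and (iii).

Let $D=(0,\infty)$. Then $g_k=0$ for $k\ge1$, and \eqref{i2} becomes $ES_n^+/n=\nu_x(-1)\bar f_{n-1}$. Take $r=2$ and $0<\delta<1/2$, and let $n$ and $n'$ correspond to $t=1+\delta$ and $t=1+2\delta$. By Lemma \ref{ext},
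$$\sum_{n\le k<n'}f_k\sim\frac{3\delta^2}{\nu(-1)}xc_x,\qquad\sum_{n\le k<n'}q_k\ge\Big(\frac{2\gamma\delta}m+o(1)\Big)xc_x .$$
For small $\delta$ this gives (iv).

By Baire's theorem, the intersection of these sets over all $j$ is dense. Its members are heavy-tailed by (i). The other assertions follow from (ii)--(iv) and Theorem \ref{heavy}.
\end{proof}

\section{The last exit speed for the transient two-sided model}
We return to the chain \eqref{chain} under the assumptions of \S1, and let $Y_n=A_1+\cdots+A_n-n$. For $1\le n\le\tau$ we have $X_n=(1+Y_n)^+$, so
$$\tau=\inf\{n\ge1:Y_n<0\}.$$
Apply \eqref{SA} to $S_n=-Y_n$ and $D=(0,\infty)$, and compare it with the renewal equation for the visits to $0$. For any law of $A$ this gives
\begin{equation}\label{p00}
P(X_n=0)=P(Y_1<0,\dots,Y_n<0).
\end{equation}
Let $\lambda=P(\tau=\infty)$. As in \cite{ZZW}, let $U(t)=\sum_nP(X_n=0)t^n$, with radius of convergence $R_0$.

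\begin{T}\label{trans}
Suppose that $1<\mu<\infty$.

(1) $P(L>n)\asymp P(n<\tau<\infty)\asymp EY_n^-/n$. Hence, for every nonnegative increasing sequence $w$, the following are equivalent.

\hspace{1cm}(a) $E(w(L))<\infty$.

\hspace{1cm}(b) $E(w(\tau);\tau<\infty)<\infty$.

\hspace{1cm}(c) $\sum_{n\ge1}\Delta w(n+1)EY_n^-/n<\infty$.

(2) If $-A$ is heavy-tailed, then
$$P(n<\tau<\infty)\sim\frac{\lambda}{\mu-1}\,\frac{EY_n^-}{n},$$
and $\lambda P(L>n)/P(n<\tau<\infty)$ has lower limit $1$ and upper limit at most $e$.

(3) There are laws with $A\le2$ and $-A$ heavy-tailed for which this upper limit equals $e$ and $\limsup_nP(L=n)/P(\tau=n)=\infty$.

(4) If $-A$ is light-tailed and has span $1$, then $P(L=n)/P(\tau=n)\to\lambda U(R_0)^2<\infty$.
\end{T}
\begin{proof}
Take $\xi=1-A$ and $D=(0,\infty)$. Then $m=\mu-1$, $\sigma=\tau$ and $\lambda=1/\gamma$. By \eqref{p00}, $U=Q$ and $P(L=n)=\lambda P(X_n=0)=q_n/\gamma$. In the light-tailed case, $R_0=1/\rho$ by Theorem \ref{light}(1) and Lemma \ref{tilt}(1). The assertions now follow from Theorems \ref{heavy}--\ref{sharp}, with a summation by parts for (a)--(c).
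\end{proof}

For the classical model $-A$ is bounded above, so (2) and (3) concern only the two-sided model. By (3), the tails in (1) cannot in general be replaced by point probabilities. The next example shows that transience alone does not imply (1).

\begin{Example}
We construct a transient chain \eqref{chain}, without a finite mean, for which $P(L>n)/P(n<\tau<\infty)$ is unbounded. Let $\xi=1-A$ and $D=(0,\infty)$. For a step law $\nu$, put $B(\nu)=\sum_kp_k/k$. By \eqref{SA}, $\lambda=e^{-B}$ and $\bar f_n=P(\sigma>n)-e^{-B}$.

Let $\nu$ be a finitely supported law on the integers with negative mean, and let $0<v<1/2$. Choose an integer $x$ so large that
$$\nu^\circ=\frac{(1-v-v^2)\nu+v^2\delta_x}{1-v}$$
has positive mean, and put $\nu'=(1-v)\nu^\circ+v\delta_{-y}$. As $y\to\infty$, the numbers $p_k$, $q_k$, $f_k$ of $\nu'$ tend to $(1-v)^k$ times those of $\nu^\circ$. They are dominated by the summable sequence $p_k$ which belongs to one fixed large $y$. Since $(1-v)^kp_k(\nu^\circ)\le p_k(\nu)+kv^2(1-v)^{k-1}$, we get
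$$\lim_{y\to\infty}B(\nu')\le B(\nu)+v,\qquad\lim_{y\to\infty}\frac{\bar f_n(\nu')}{q_{n+1}(\nu')}\le\frac{\bar f_n(\nu^\circ)}{q_{n+1}(\nu^\circ)} .$$
The last ratio tends to $0$ as $n\to\infty$, because $\inf_nq_n(\nu^\circ)>0$. So for any $j$ we can choose $n>j$ and then $y$ such that $\nu'$ has negative mean, $B(\nu')<B(\nu)+2v$, and
\begin{equation}\label{keep}
q_{n+1}>j\big(P(\sigma>n)-e^{-B}\big)
\end{equation}
holds for $\nu'$.

Inequality \eqref{keep} survives any sufficiently small change of the law in total variation which increases $B$ sufficiently little. Repeat the construction for $j=1,2,\dots$, with $v=v_j$ decreasing fast enough. The resulting laws $\nu_j$ converge in total variation. By Fatou's lemma, the limit satisfies $B\le B(\nu_j)+2\sum_{i>j}v_i$ for every $j$. Thus the limit has $\lambda>0$ and satisfies all the inequalities \eqref{keep}. Since $P(L>n)\ge\lambda q_{n+1}$, it has the required property.
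\end{Example}

\section{The first returning speed for the positive recurrent model}
In this section $\mu<1$, and $\pi=1/E(\tau)$ is the stationary probability of $0$. The results of \S2 now compare the tail of $\tau$ with the law of $Y_n$, and with the speed at which $P(X_n=0)$ tends to $\pi$.

\begin{T}\label{posrec}
Suppose that $-\infty<\mu<1$.

(1) $P(\tau>n)\asymp P(Y_n\ge0)/n$ and
$$P(X_n=0)-\pi\asymp\sum_{k>n}P(\tau>k)\asymp\frac{EY_n^+}n .$$

(2) If $A$ is heavy-tailed, then
$$P(X_n=0)-\pi\sim\frac{\pi}{1-\mu}\,\frac{EY_n^+}{n},$$
and each of the two ratios
$$\frac{nP(\tau>n)}{E(\tau)P(Y_n\ge0)},\qquad\frac{\pi^2\sum_{k>n}P(\tau>k)}{P(X_n=0)-\pi}$$
has lower limit $1$ and upper limit at most $e$.

(3) Both upper limits equal $e$ for a dense $G_\delta$ set of classical repair shop models, each model being identified with the law of $A-1$ in $\mathcal P$.
\end{T}
\begin{proof}
Take $\xi=A-1$ and $D=[0,\infty)$. Then $m=1-\mu$, $T=\tau$ and $\gamma=1/\pi$. By \eqref{p00}, $P(X_n=0)=P(\sigma>n)=\pi+\bar f_n$. Now apply Theorems \ref{heavy}--\ref{sharp}.
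\end{proof}

\begin{Example}
In the classical model $\pi=1-\mu$. By \eqref{p00} and the ballot theorem,
$$P(X_n=0)=\frac{EY_n^-}{n}=\pi+\frac{EY_n^+}{n}.$$
So here the first relation of Theorem \ref{posrec}(2) is a known identity. The theorem shows that, after multiplication by $\pi/(1-\mu)$, the remainder $EY_n^+/n$ stays asymptotically exact for every positive recurrent two-sided model with finite mean and heavy-tailed $A$.
\end{Example}

\end{document}
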